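# A sharp computational phase transition in deep networks of Fermi–Dirac neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum observable network is a neural network whose neurons carry noncommuting observables and apply their activation functions by functional calculus. He, Liu, and Wilde introduced these networks and asked whether they admit an efficient quantum backpropagation algorithm. Here we show that the answer changes at a critical temperature. Normalize the weights entering each Fermi–Dirac (hyperbolic tangent) neuron to have $\ell_1$ norm at most one. Then evaluating a network of polynomial size and depth is in BPP for every fixed temperature $T>1$, BQP-complete at $T=1$, and PSPACE-complete for every fixed $T<1$. Our main tool is a linearization of the hyperbolic tangent that loses no constant factor from one layer to the next. It turns an entire network into one linear system, whose condition number is controlled by a path norm of the weights. The circuit that solves this system also performs backpropagation: one measurement of its output gives an estimator of the whole gradient. Finally, we prove that networks of rectified linear units remain PSPACE-hard for arbitrarily small constant weights, even though their classical counterparts are contractions.

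## I. Introduction

### A. Background and motivation

He, Liu, and Wilde [1, 2], building on [3], quantized a neuron by replacing its pre-activation with a Hamiltonian. For the hyperbolic tangent, the result is the Fermi–Dirac neuron $\tanh(H(\theta)/T)$. They gave quantum algorithms for its expectation and gradient. They also proved that estimating its expectation at inverse-polynomial temperature is BQP-complete.

Neurons become useful when they are composed, and so the same authors defined *quantum observable networks* [1, Sec. VII B]. Their algorithms do not reach past the first layer, because the Hamiltonian entering the second layer is no longer local. They suggested quantum singular value transformation (QSVT) [5] as a possible remedy. They left open whether backpropagation [4] has an efficient quantum counterpart for these networks [1, App. G], and they asked how the power of their model depends on temperature.

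The obstacle is depth. Applying QSVT layer by layer multiplies the degrees of the approximating polynomials, so the cost is exponential in the number of layers at every temperature. In this paper, we determine when this exponential cost is real.

### B. Quantum observable networks

A network is a directed acyclic graph. Each *input* node $u$ carries a $k$-local Pauli string $A_u=H_u$ on $n$ qubits, where $k$ is a constant. The identity is allowed and provides biases. Every other node $v$ is a *neuron*, and an edge $e=(v,u)$ means that $v$ reads $u$:

$$
A_v:=\tanh(B_v),\qquad B_v:=\sum_u w_{vu}A_u,\qquad w_{vu}:=\theta_{vu}/T. \tag{1}
$$

For an output neuron $o$ and a state $\rho$, the objective function is $f(w):=\operatorname{Tr}[A_o\rho]$. This is the model of [1], with skip connections allowed. We write $L$ for the depth, $P$ for the number of edges, and $\Delta$ for the largest fan-in.

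The network is *normalized* if $\sum_u|\theta_{vu}|\le1$ for all $v$. Every network can be normalized by dividing $\theta$ and $T$ by a common factor, so this convention only fixes the unit of temperature.

Let $a$ be a nonnegative matrix supported on the edges, and let $\|a\|_\infty$ be its largest row sum. Define

$$
b(a):=1+\|a\|_\infty,\qquad \chi(a):=\sum_{d=0}^L\|a^d\|_\infty,\qquad \kappa(a):=\Big(\sum_{d=0}^L\|a^d\|_\infty^{1/2}\Big)^2. \tag{2}
$$

Then $b\le\chi\le\kappa\le(L+1)\chi$. Unless another matrix is specified, we take $a_e=|w_e|$, and we call $\chi$ the *path norm*. A normalized network satisfies $\|a^d\|_\infty\le T^{-d}$.

### C. Summary of contributions

**Problem 1.** Fix a rational $T>0$. The input is a normalized network with rational weights, a computational basis state $\rho$, and thresholds with $\alpha-\beta$ at least inverse polynomial in the input length. Decide whether $f\ge\alpha$ or $f\le\beta$, given that one of them holds.

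Throughout, BPP and BQP denote classes of promise problems. Our main result is the following.

**Theorem 1.** *Let $k\ge5$. Problem 1 is in BPP if $T>1$, BQP-complete if $T=1$, and PSPACE-complete if $T<1$.*

Thus $T=1$ is the only fixed temperature at which Problem 1 can be both easy for quantum computers and hard for classical ones, unless BQP = PSPACE.

The algorithms behind Theorem 1 apply to arbitrary weights and unknown input states. They estimate $f$ and its whole gradient in time polynomial in the size of the network, the path norm, and the inverse accuracy (Theorems 3 and 4). The question of [1] therefore has a positive answer for $T\ge1$, at every depth. For each $T<1$ it has a negative answer, unless BQP = PSPACE.

The existence of an easy phase does not follow from the scalar Lipschitz constant of the activation. For the rectified linear unit (ReLU), and for sufficiently sharp versions of its four smoothings in [1], no constant bound on the weights removes PSPACE-hardness (Theorem 7).

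### D. Paper organization

Section II expresses a network as a linear system, and Section III derives the quantum algorithms. Section IV establishes the three phases, and Section V treats ReLU networks. Section VI discusses earlier work, and Section VII concludes. The longer proofs appear in the appendices.

## II. Deep networks as linear systems

### A. Linearizing one neuron

Let $N\ge2$ be a power of two. On $\mathbb C^N$, with basis labels $j\in\{0,\dots,N-1\}$, let $|+\rangle$ be the uniform superposition and set

$$
S_{jj'}:=\operatorname{sgn}(j-j')/N,\qquad \bar j:=N-1-j .
$$

The matrix $S$ is anti-Hermitian, with $\|S\|\le1$. For Hermitian $B$, define

$$
G(B):=(I+S\otimes B)^{-1},\quad G_j(B):=\langle j|G(B)|+\rangle,\quad h_N(B):=B\,\langle+|G(B)|+\rangle. \tag{3}
$$

Since $S\otimes B$ is anti-Hermitian, $\|G(B)\|\le1$, and so

$$
\sum_jG_j(B)^\dagger G_j(B)\le I. \tag{4}
$$

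The constant one in (4) is what allows us to reach $T=1$.

A hat denotes a quantity of the network in which $\tanh$ is replaced by $h_N$. We write $\mathrm d\varphi_B[X]$ for the Fréchet derivative of $\varphi$ at $B$ in the direction $X$.

**Lemma 1.** *For real $x$,*

$$
h_N(x)=\frac{(1+x/N)^N-(1-x/N)^N}{(1+x/N)^N+(1-x/N)^N}\in[-1,1]. \tag{5}
$$

*For Hermitian $B$ and $X$,*

$$
\mathrm d(h_N)_B[X]=\sum_jG_{\bar j}(B)^\dagger X\,G_j(B). \tag{6}
$$

*If $N\ge2b$, then $\|A_o-\hat A_o\|$ and every $\|\partial_{w_e}(A_o-\hat A_o)\|$ are at most $8\chi^6/N^2$.*

*Proof.* See Appendix A.1. ∎

Our algorithms depend only polylogarithmically on $N$, so this error is inexpensive to suppress.

### B. Linearizing the network

Fix a matrix $a$ with $a_e\ge|w_e|$ for every edge. A *path* of length $d\ge0$ is a sequence $\gamma=(j_1,e_1;\dots;j_d,e_d)$, where $e_i=(v_{i-1},v_i)$ are edges, $v_0=o$, and $j_i\in\{0,\dots,N-1\}$. It *ends* at $v_d$. Let $\mathcal K$ be the tensor product of the data space with the space having the paths as an orthonormal basis. Denote the empty path by $\varnothing$.

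For a path $\gamma$ ending at $v$, define

$$
W_\gamma|j\rangle:=\sum_{e=(v,u)}\sqrt{a_e}\,|\gamma;j,e\rangle ,
$$

so that $W_\gamma=0$ if $v$ is an input. We use four operators on $\mathcal K$:

- $\mathbf D:=\sum_\gamma W_\gamma|+\rangle\langle\gamma|$ extends a path.
- $\mathbf S:=\sum_\gamma W_\gamma SW_\gamma^\dagger$ acts on its last step.
- $\mathbf C$ multiplies a path with last edge $e$ by $w_e/a_e$, where $0/0:=0$, and fixes $\varnothing$.
- $\mathbf H$ applies $H_u$ to the data if the path ends at an input $u$, and is zero otherwise.

With one additional flag qubit, set

$$
\mathbf M:=\begin{pmatrix}I-\mathbf D&\mathbf S\mathbf C\\-\mathbf H&I-\mathbf D^\dagger\mathbf C\end{pmatrix},\qquad |\mathrm{in}\rangle:=|0\rangle|\varnothing\rangle,\qquad|\mathrm{out}\rangle:=|1\rangle|\varnothing\rangle. \tag{7}
$$

The operator $\mathbf M$ is affine in the inputs and contains no activation function.

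**Theorem 2.** *Let $b,\chi,\kappa$ be the parameters of $a$. Then $\mathbf M$ is invertible, $\langle\mathrm{out}|\mathbf M^{-1}|\mathrm{in}\rangle=\hat A_o$, and*

$$
\|\mathbf M^{-1}\|\le5b\kappa,\qquad\|\mathbf M^{-1}|\mathrm{in}\rangle\|\le\sqrt{2\chi},\qquad\|\langle\mathrm{out}|\mathbf M^{-1}\|\le\sqrt{2\chi}. \tag{8}
$$

*For a data vector $\psi$, the solution $(q,r)=\mathbf M^{-1}|\mathrm{in}\rangle\psi$ has components*

$$
q_\gamma=\sqrt{a_{e_1}\cdots a_{e_d}}\;G_{j_d}(\hat B_{v_{d-1}})\cdots G_{j_1}(\hat B_{v_0})\psi,\qquad r_\gamma=\hat A_{v_d}q_\gamma. \tag{9}
$$

*Proof.* See Appendix A.2. ∎

## III. Quantum algorithms for evaluation and backpropagation

### A. Evaluating the network

A unitary *block-encodes* an operator if that operator is the block in which all ancillas start and end in $|0\rangle$. A *query* is one controlled use of a block encoding of $\sum_u|u\rangle\langle u|\otimes H_u$ or of its inverse. Our query bounds hold for arbitrary Hermitian contractions $H_u$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.

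We rescale the system by block preconditioning, as in [6]. Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ project onto $|\mathrm{in}\rangle$ and $|\mathrm{out}\rangle$. Using the parameters of $a$, define

$$
\mathbf X:=\Big(\Pi_{\rm out}+\tfrac1{\sqrt\chi}\,\Pi_{\rm out}^\perp\Big)\,\mathbf M^{-1}\Big(\Pi_{\rm in}+\tfrac{\sqrt\chi}{b\kappa}\,\Pi_{\rm in}^\perp\Big). \tag{10}
$$

**Theorem 3.** *There is a circuit that block-encodes $\mathbf X/18$ to error $\varepsilon$ with $O(b^2\kappa\log(\kappa/\varepsilon))$ queries. Running it on $K$ registers in parallel takes*

$$
\widetilde O\big(b^2\kappa\,(P+K(n+L))\big)
$$

*one- and two-qubit gates, without quantum random-access memory.*

*Proof.* See Appendix B.1. ∎

Take $a=|w|$. Since $\langle\mathrm{out}|\mathbf X|\mathrm{in}\rangle=\hat A_o$, we can apply the Hadamard test to this circuit followed by a flip of the flag. For suitable $N$ and circuit accuracy, one copy of $\rho$ then gives a random variable in $\{\pm18\}$ whose mean is within $\varepsilon$ of $f$. At $T=1$, this takes $\widetilde O(L^2)$ queries, whatever the width.

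### B. Backpropagation

Backpropagation pairs a forward signal with an adjoint signal on each edge. By (6), the adjoint signal here is obtained from $q$ by replacing every label $j$ with $\bar j$, that is, by flipping its bits. Both signals are therefore already present in the state (9).

**Algorithm 1.** Set $a_e:=|w_e|+1/(2\Delta\chi)$ for every edge. An estimator $Y\in\mathbb R^P$ of $\nabla_wf$ is produced as follows:

1. Apply the circuit of Theorem 3 to $|\mathrm{in}\rangle$ and one copy of $\rho$. Measure the ancillas, and output $Y=0$ unless they are all zero.
2. Measure the length $d$ and the edges $e_1,\dots,e_d$ of the path. Output $Y=0$ if $d=0$.
3. Measure $\sigma_X$ on the flag and on every qubit of $j_1,\dots,j_d$. Let $s\in\{\pm1\}$ be the product of the outcomes.
4. Output the vector whose only possibly nonzero entry is
$$
Y_{e_d}=\frac{162\,\chi(a)\,s}{a_{e_d}}\prod_{i<d}\frac{w_{e_i}}{a_{e_i}}.
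$$

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1/2)$. For suitable $N$ and circuit accuracy, the average of*

$$
K=O\big(\Delta\chi^3\varepsilon^{-2}\log(P/\delta)\big)
$$

*outputs of Algorithm 1 is within $\varepsilon$ of $\partial f/\partial w_e$ for all edges simultaneously, with probability at least $1-\delta$. The total gate count is $\widetilde O\big(b^2L\chi(P+K(n+L))\big)$.*

*Moreover, $O(\chi^2/\varepsilon^2)$ outputs suffice to estimate the vector $(w_e\,\partial f/\partial w_e)_e$ to Euclidean distance $\varepsilon$ with probability $2/3$.*

*Proof.* See Appendix B.2. ∎

For example, consider a fully connected network at $T=1$ whose layers have width $\Delta\ge n$. Its entire gradient costs $\widetilde O(L^5P/\varepsilon^2)$ gates. This exceeds our bound for one forward pass by a factor $\widetilde O(L^3/\varepsilon^2)$, which depends only polylogarithmically on the width.

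## IV. The three computational phases

For fixed $T>1$, the parameters $b$ and $\kappa$ are bounded independently of the network. The linear system can then be solved by classical sampling.

**Theorem 5.** *Suppose that expectations of Pauli strings in $\rho$ can be computed in polynomial time. Then, for $\varepsilon\in(0,1/2)$, a classical randomized algorithm estimates $f$ to accuracy $\varepsilon$ in time $(\kappa/\varepsilon)^{O(b^4\kappa^2)}$ times a polynomial in the input length.*

*Proof.* See Appendix C. ∎

**Theorem 6.** *Let $k\ge5$. Problem 1 is BQP-hard at $T=1$, with one neuron per layer. For each $T<1$, it is PSPACE-hard with two neurons per layer and a constant gap $\alpha-\beta$. Neither statement needs biases or skip connections.*

*Proof.* See Appendix D. ∎

The two mechanisms differ. At $T=1$, iterating $\tanh$ for $L$ layers produces an approximate sign function, whose height and resolution are both of order $L^{-1/2}$. At $T<1$, small signals can be amplified. The cubic term of $\tanh$ can then be used repeatedly to produce Chebyshev polynomials of exponential degree.

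*Proof of Theorem 1.* For $T>1$, we have $b\le2$ and $\kappa\le(1-T^{-1/2})^{-2}$, so Theorem 5 gives containment in BPP. For $T=1$, we have $b\le2$ and $\kappa\le(L+1)^2$, so Lemma 1 and Theorem 3 give containment in BQP.

For $T<1$, the numbers $N$ and $\kappa$ and the dimension of $\mathbf M$ are at most $2^{\mathrm{poly}}$. By (8), it suffices to know each entry of $\mathbf M$ to polynomially many bits, and these are computable in polynomial time. Rational matrices can be inverted in space polylogarithmic in their size [20], which gives containment in PSPACE. Hardness is Theorem 6. ∎

**Remark 1 (gradients are as hard as values).** Append a new output neuron that reads $o$ with weight zero. The derivative with respect to that weight is $f$. Hence estimating a single partial derivative is PSPACE-hard for $T<1$.

**Remark 2 (critical window).** Let $T$ depend on $L$. For $1-O(L^{-1}\log L)\le T\le1$, the problem remains BQP-complete. Indeed, $\kappa$ is polynomial, and multiplying $\theta$ by $T$ reproduces any network at temperature one. For $T=1-L^{-c}$ with $0<c<1$, it is PSPACE-hard by Appendix D.4. The window therefore has width $L^{-1+o(1)}$ on the low-temperature side.

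**Remark 3 (optimality).** For fixed $T<1$, Theorem 3 uses $\widetilde O(T^{-L})$ queries, and $\Omega(T^{-L})$ are necessary at sufficiently small constant accuracy. To see this, take the chain $y_{\ell+1}=\tanh(y_\ell/T)$ with scalar input $y_0=\pm T^L$. The inequality $\coth^2x\le1+x^{-2}$ gives $y_L^{-2}\le1+(1-T^2)^{-1}$, so the two outputs differ by a constant. The two inputs have block encodings at distance $2T^L$, and each query increases the distance between the algorithm's two states by at most that amount.

## V. Networks of rectified linear units

Now replace $\tanh$ in (1) by $\varphi$, where $\varphi$ is ReLU or one of the four smoothings quantized in [1]. These are softplus, the sigmoid linear unit, the Gaussian-smoothed ReLU, and the Gaussian error linear unit. We write $\tau$ for their smoothing parameter.

**Theorem 7.** *For every $\omega>0$, there are $k$ and $\tau_0>0$ with the following property. Let $\varphi$ be ReLU, or one of its four smoothings with a fixed rational $\tau\le\tau_0$. Then estimating $f$ to a sufficiently small constant accuracy is PSPACE-hard for networks with $k$-local Pauli inputs, a computational basis state $\rho$, and $\sum_u|w_{vu}|\le\omega$ for all $v$.*

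*Proof.* See Appendix E. ∎

For commuting inputs and $\omega\le1/2$, every layer is a strict contraction, and only the last $O(\log(1/\varepsilon))$ layers matter. Theorem 7 is thus a consequence of noncommutativity. It rests on the fact that $|x|$ is not operator Lipschitz [8], which lets a neuron amplify a perturbation that does not commute with its pre-activation.

## VI. Connections with earlier work

Representing a noncommutative rational function as a block of the inverse of an affine matrix is a standard idea in realization theory; see, e.g., [9]. Evaluating a formula by solving a linear problem on its tree goes back to the NAND-tree algorithm [10]. Transducers [11] provide a general way to compose quantum subroutines without error reduction at each level. An *et al.* [12] interpret transducers as Schur complements and convert them into block encodings at a cost governed by a resolvent norm.

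Our construction belongs to this family. Its new ingredients are the realization (3), the bounds (8) at arbitrary depth, and the use of the reflection $j\mapsto\bar j$ for gradients. The exact constant in (4) is essential. A method that lost any constant factor per layer would be efficient only at temperatures where Theorem 5 already gives a classical algorithm.

Quantum signal processing has recently been extended to several matrices [13, 14]. In particular, Shen *et al.* [13] synthesize noncommutative polynomials at a cost polynomial in their degree and in the size of a finite-state description. A direct expansion of a deep network makes both quantities exponential. The expressivity of related operator networks is characterized in terms of Jordan algebras in [15].

For a single function of a sparse matrix, classical path sampling and BQP-hardness are studied in [16]. Appendix C applies that sampling idea to $\mathbf M$. Appendix D uses the cyclic clock of Janzing and Wocjan [17] and Bennett's reversible simulation [22]. The transition resembles the order-to-chaos transition of random classical networks [18], although classical networks can be evaluated efficiently on both sides of that transition.

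Abbas *et al.* [7] define backpropagation scaling as logarithmic overhead in both time and memory, and they identify obstacles to it for parameterized circuits. Theorem 4 does not meet that stricter definition. Its overhead is polynomial in $L$ and $\chi$, and its parallel runs need additional memory.

## VII. Conclusion

We determined the complexity of deep Fermi–Dirac networks at every fixed temperature. We also gave quantum algorithms for their values and gradients that are efficient whenever the path norm is polynomial. These algorithms are intended for fault-tolerant computers, and we make no claim about the convergence of training.

Several questions remain. We do not know the optimal dependence on $L$ at $T=1$. It would be useful to know whether typical networks with large path norm are easier than the worst case. Theorems 1 and 7 also suggest that, for a general activation function, the transition is governed by its operator Lipschitz constant.

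## Appendix A: Derivations for the linearization

### 1. Proof of Lemma 1

**Closed form.** Put $t=x/N$, and let $y$ solve $(I+xS)y=t(1,\dots,1)^{\mathsf T}$. Set $Y_j=\sum_{i<j}y_i$, so that $Y:=Y_N=h_N(x)$. The $j$th equation is $y_j=t(1+Y-Y_j-Y_{j+1})$. For $z_j:=1+Y-2Y_j$, it becomes

$$
(1+t)z_{j+1}=(1-t)z_j .
$$

Since $z_0=1+Y$ and $z_N=1-Y$, we obtain $(1+t)^N(1-Y)=(1-t)^N(1+Y)$. This gives (5), and $|Y|\le1$ because $N$ is even.

**Derivative.** Write $G=G(B)$. The derivative of $(I\otimes B)G$ in the direction $X$ is

$$
(I\otimes X)G-(I\otimes B)G(S\otimes X)G=G(I\otimes X)G .
$$

The reflection $j\mapsto\bar j$ fixes $|+\rangle$ and maps $S$ to $-S$, and hence $G$ to $G^\dagger$. Therefore $\langle+|G|j\rangle=G_{\bar j}(B)^\dagger$, which proves (6).

**Approximation.** We repeatedly use the following consequence of acyclicity:

$$
x_v\le c+\sum_u|w_{vu}|x_u\ \text{ for all }v\quad\Longrightarrow\quad x_v\le c\chi\ \text{ for all }v. \tag{A1}
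$$

By [1, Lemma 1],

$$
\mathrm d\tanh_B[X]=\int\mathrm dt\,\mu(t)\int_0^1\mathrm ds\;e^{itsB}Xe^{it(1-s)B},
$$

where $\mu$ is the probability density with characteristic function $\operatorname{sech}^2$. Its second moment is two. Hence $\|\mathrm d\tanh_B\|\le1$ and $\|\mathrm d\tanh_B-\mathrm d\tanh_{B'}\|\le2\|B-B'\|$.

For $|x|<N$, equation (5) says that $h_N(x)=\tanh(x+\zeta(x))$, where

$$
\zeta(x)=\sum_{m\ge1}\frac{x^{2m+1}}{(2m+1)N^{2m}} .
$$

If $\|B\|\le b\le N/2$, this series bounds both $\|\zeta(B)\|$ and $\|\mathrm d\zeta_B\|$ by $\eta:=2b^3/N^2$.

Set $x_v=\|B_v-\hat B_v-\zeta(\hat B_v)\|$ for neurons and $x_v=0$ for inputs. Then $\|A_v-\hat A_v\|\le x_v$, so the hypothesis of (A1) holds with $c=\eta$. It follows that

$$
\|A_v-\hat A_v\|\le\chi\eta,\qquad\|\mathrm d\tanh_{B_v}-\mathrm d(h_N)_{\hat B_v}\|\le3\chi\eta .
$$

Let a dot denote differentiation with respect to $w_e$, where $e=(v^*,u^*)$. Then

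$$
\dot B_v=\sum_uw_{vu}\dot A_u+\delta_{vv^*}A_{u^*},
$$

and likewise with hats. Both activations have contractive derivatives, so (A1) gives $\|\dot B_v\|\le\chi$ in both networks. Consequently $x_v=\|\partial_{w_e}(A_v-\hat A_v)\|$ satisfies the hypothesis of (A1) with $c=3\chi^2\eta+\chi\eta$. Thus $x_o\le4\chi^3\eta\le8\chi^6/N^2$. ∎

### 2. Proof of Theorem 2

Let $\mathbf A$ apply $\hat A_v$ to the data on every path ending at $v$. It is a Hermitian contraction that commutes with $\mathbf C$. If $\gamma$ ends at a neuron $v$, then

$$
W_\gamma^\dagger\mathbf C\mathbf AW_\gamma=I\otimes\hat B_v,\qquad\|W_\gamma\|^2\le b-1 .
$$

The operator $\mathbf{SCA}$ is block diagonal, with one block for the one-step extensions of each $\gamma$, and it vanishes on $\varnothing$. Recall that $I+XY$ is invertible if and only if $I+YX$ is. Hence $\mathbf R:=(I+\mathbf{SCA})^{-1}$ and $\tilde{\mathbf R}:=(I+\mathbf{CAS})^{-1}$ exist, and

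$$
\mathbf RW_\gamma=W_\gamma G(\hat B_v),\qquad\tilde{\mathbf R}^\dagger W_\gamma=W_\gamma G(\hat B_v)^\dagger. \tag{A2}
$$

In particular, $\|\mathbf{RS}\|\le b-1$ and $\|\mathbf R\|=\|I-\mathbf{RSCA}\|\le b$. By (3) and (A2), the recursion that defines the network is the single identity

$$
\mathbf A=\mathbf H+\mathbf D^\dagger\mathbf{CARD}. \tag{A3}
$$

**Triangular form.** Define $\mathbf E:=\mathbf{RD}$ and $\mathbf F:=\mathbf D^\dagger\tilde{\mathbf R}\mathbf C$. Consider the equation $\mathbf M(q,r)=(x,y)$, and substitute $r=\mathbf Aq+\xi$. The first row is equivalent to

$$
q=\mathbf{RD}q+\mathbf R(x-\mathbf{SC}\xi).
$$

By (A3), the second row is equivalent to

$$
\xi-\mathbf D^\dagger\mathbf C\xi+\mathbf D^\dagger\mathbf{CA}(\mathbf{RD}q-q)=y .
$$

Insert the first equation into the second, and use $\mathbf{CAR}=\tilde{\mathbf R}\mathbf{CA}$ and $I-\mathbf{CARS}=\tilde{\mathbf R}$. The system becomes

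$$
(I-\mathbf F)\xi=y+\mathbf{FA}x,\qquad(I-\mathbf E)q=\mathbf Rx-\mathbf{RSC}\xi. \tag{A4}
$$

Both $\mathbf E$ and $\mathbf F^\dagger$ lengthen paths by one, so they are nilpotent. Thus $\mathbf M$ is invertible.

**Norm bounds.** By (A2),

$$
\mathbf E|\gamma\rangle\psi=\sum_j\sum_{e=(v,u)}\sqrt{a_e}\,|\gamma;j,e\rangle\,G_j(\hat B_v)\psi. \tag{A5}
$$

Iterating (4) gives $\|\mathbf E^d|\gamma\rangle\psi\|^2\le\|a^d\|_\infty\|\psi\|^2$. Distinct paths have disjoint sets of $d$-step extensions, so $\|\mathbf E^d\|^2\le\|a^d\|_\infty$. Also, paths of different lengths are orthogonal. Therefore

$$
\|(I-\mathbf E)^{-1}\|\le\sqrt\kappa,\qquad\|(I-\mathbf E)^{-1}|\varnothing\rangle\|\le\sqrt\chi. \tag{A6}
$$

The operator $\mathbf F^\dagger$ has the form (A5) with $G_j$ replaced by $(w_e/a_e)G_{\bar j}$, so it also satisfies (A6).

For a unit vector $(x,y)$, equation (A4) now gives

$$
\|\xi\|\le\sqrt{2\kappa},\qquad\|q\|\le(1+\sqrt2)b\kappa,\qquad\|r\|\le(1+2\sqrt2)b\kappa .
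$$

This proves the first bound in (8).

Next take $(x,y)=(|\varnothing\rangle\psi,0)$. Since $\mathbf F|\varnothing\rangle=0$ and $\mathbf R|\varnothing\rangle=|\varnothing\rangle$, we find $\xi=0$ and $q=(I-\mathbf E)^{-1}|\varnothing\rangle\psi$. This proves (9), the second bound in (8), and $r_\varnothing=\hat A_o\psi$.

Finally, for general $(x,y)$, we have $q_\varnothing=x_\varnothing$. Hence

$$
r_\varnothing=\langle\varnothing|(\mathbf Ax+\xi)=\langle\varnothing|(I-\mathbf F)^{-1}(y+\mathbf Ax),
$$

and (A6) for $\mathbf F^\dagger$ proves the third bound. ∎

## Appendix B: Derivations for the quantum algorithms

### 1. Proof of Theorem 3

**Encoding $\mathbf M$.** Store a path as its length together with $L$ slots, each holding a pair $(j,e)$ or a blank. Number the edges so that those of each neuron are consecutive, and put $a_v=\sum_{e=(v,u)}a_e\le b$. Controlled on $v$, the state

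$$
|\pi_v\rangle=\sum_{e=(v,u)}\sqrt{a_e/a_v}\,|e\rangle
$$

is prepared by $O(\log P)$ rotations. Their angles are read from a table with $O(P)$ entries in total. (If $a_v=0$, the state is immaterial.) Each of the following operators then has a block encoding:

- $\mathbf D/b$ writes $|+\rangle|\pi_v\rangle$ into the next blank slot, increments the length, and multiplies by $\sqrt{a_v}/b$.
- $\mathbf S/b$ applies $(a_v/b)\,S\otimes|\pi_v\rangle\langle\pi_v|$ to the last occupied slot, where $v$ is determined by the preceding slot.
- $\mathbf C$ is one controlled rotation.
- $\mathbf H$ is one query.

To encode $S$, prepare a second register in $|+\rangle$ and swap the two registers. Then multiply by the sign of their difference using a comparator, and project the second register onto $|+\rangle$.

The operator (7) is a sum of five terms, so a linear combination of unitaries block-encodes $\mathbf M/(5b)$. Each encoded operator and its adjoint preserve the span of the valid paths, and we restrict attention to that subspace.

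**Inversion.** Split (10) into four blocks according to $\Pi_{\rm in}$ and $\Pi_{\rm out}$. By Theorem 2, their norms are at most $1,\sqrt2,\sqrt2$, and $5$. Hence $\|\mathbf X\|\le9$.

The inverses of the two outer factors in (10) are diagonal, with norms $\sqrt\chi$ and $b\kappa/\sqrt\chi$. We therefore obtain a block encoding of $\mathbf X^{-1}/(5b^2\kappa)$, whose singular values are at least $\sigma:=1/(45b^2\kappa)$.

If a block-encoded matrix $Z$ has singular values at least $\sigma$, then QSVT block-encodes $(\sigma/2)Z^{-1}$ to error $\varepsilon$ with $O(\sigma^{-1}\log(1/(\sigma\varepsilon)))$ uses of the encoding [5, Theorem 41]. In our case, $(\sigma/2)Z^{-1}=\mathbf X/18$.

**Gate count.** Angles with $O(\log(P\kappa/\varepsilon))$ bits suffice. One use of the encoding takes $\widetilde O(n+L)$ gates and $O(\log P)$ table lookups. With a reversible sorting network, $K$ simultaneous coherent lookups in a table with $O(P)$ entries take $\widetilde O(P+K)$ gates [19]. Running the $K$ circuits in lockstep gives the stated bound. ∎

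### 2. Proof of Theorem 4

The matrix added to $|w|$ has row sums at most $1/(2\chi)$. Expanding the powers of $a$ according to the number $m$ of its occurrences gives

$$
\chi(a)\le\sum_{m\ge0}\chi^{m+1}(2\chi)^{-m}=2\chi .
$$

Thus $b(a)\le2b$ and $\kappa(a)\le2(L+1)\chi$, and the gate count follows from Theorem 3.

Assume first that the block encoding is exact. By linearity, we may take $\rho=|\psi\rangle\langle\psi|$. The chain rule gives

$$
\partial_{w_e}\hat A_o=\sum_{(e_1,\dots,e_d):\,e_d=e}\Big(\prod_{i<d}w_{e_i}\Big)\,\mathrm d(h_N)_{\hat B_{v_0}}\circ\cdots\circ\mathrm d(h_N)_{\hat B_{v_{d-1}}}[\hat A_{v_d}],
$$

where the sum runs over edge sequences starting at $o$. Let $\bar\gamma$ be $\gamma$ with every $j_i$ replaced by $\bar j_i$. By (6) and (9),

$$
\partial_{w_e}\hat f=\frac1{a_e}\sum_{\gamma:\,e_d=e}\Big(\prod_{i<d}\frac{w_{e_i}}{a_{e_i}}\Big)\operatorname{Re}\langle q_{\bar\gamma}|r_\gamma\rangle. \tag{B1}
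$$

After Step 1, the unnormalized state on nonempty paths is $(q,r)/(18\sqrt{\chi(a)})$. The observable in Step 3 exchanges $|0\rangle|\gamma\rangle$ with $|1\rangle|\bar\gamma\rangle$. For a given edge sequence, the expectation of $s$ times the indicator of that sequence is therefore

$$
\frac1{162\,\chi(a)}\sum_{j_1,\dots,j_d}\operatorname{Re}\langle q_{\bar\gamma}|r_\gamma\rangle .
$$

Comparison with (B1) shows that $\mathbb E[Y]=\nabla_w\hat f$.

By (4) and (9), a given edge sequence is observed with probability at most $a_{e_1}\cdots a_{e_d}/(162\chi(a))$. Summing over the sequences that end in $e$ gives $\Pr[e_d=e]\le a_e/162$. Consequently,

$$
|Y_e|\le\frac{162\chi(a)}{a_e}=O(\Delta\chi^2),\qquad\mathbb E[Y_e^2]\le\frac{162\chi(a)^2}{a_e}=O(\Delta\chi^3).
$$

Bernstein's inequality and a union bound give the first claim for $\hat f$. The vector $(w_eY_e)_e$ has norm at most $324\chi$, so Chebyshev's inequality gives the second.

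By Lemma 1, a choice $N=\operatorname{poly}(P,\chi,1/\varepsilon)$ transfers both claims from $\hat f$ to $f$. Finally, a block-encoding error $\varepsilon'$ changes the joint distribution of $K$ outputs by $O(K\varepsilon')$ in total variation. Making this negligible costs only logarithmic factors. ∎

## Appendix C: Proof of Theorem 5 (classical simulation)

Delete the edges of weight zero, take $a=|w|$, and choose $N=\operatorname{poly}(\chi/\varepsilon)$ by Lemma 1. The singular values of $\mathbf Z:=\mathbf M/(5b)$ lie in $[1/(25b^2\kappa),1]$. Hence, for some $m=O(b^4\kappa^2\log(\kappa/\varepsilon))$, the operator

$$
\frac1{5b}\,\mathbf Z^\dagger\sum_{i<m}(I-\mathbf Z\mathbf Z^\dagger)^i \tag{C1}
$$

is within $\varepsilon/3$ of $\mathbf M^{-1}$.

Expand $\mathbf Z$ into its five terms. Then (C1) is a linear combination of words of length $O(m)$ in $\mathbf D/b$, $\mathbf D^\dagger/b$, $\mathbf S/b$, $\mathbf C$, $\mathbf H$, and matrix units on the flag. The absolute values of the coefficients sum to at most $2^m$, and words can be sampled efficiently in proportion to them.

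Let $\Lambda$ multiply the path $\gamma$ by $\prod_i\sqrt{a_{e_i}/N}$. Conjugation by $\Lambda$ fixes $\mathbf C$, $\mathbf H$, and all matrix elements between empty paths. Moreover,

$$
\Lambda\mathbf D\Lambda^{-1}|\gamma\rangle=\sum_{j,e}\frac{a_e}N|\gamma;j,e\rangle,\qquad\Lambda\mathbf D^\dagger\Lambda^{-1}|\gamma;j,e\rangle=|\gamma\rangle,
$$

$$
\Lambda\mathbf S\Lambda^{-1}|\gamma;j',e'\rangle=\sum_{j,e}\frac{a_e}N\operatorname{sgn}(j-j')\,|\gamma;j,e\rangle .
$$

In each case, the absolute values of the coefficients sum to at most $b$. Every letter is therefore the expectation of a random move that can be sampled efficiently. A move either returns zero, or updates the path and flag while applying a sign and at most one input Pauli string.

Sample a word and its moves, starting from $|\mathrm{in}\rangle$. If the walk ends at $|\mathrm{out}\rangle$, record the real part of the expectation in $\rho$ of the accumulated signed Pauli product. Otherwise, record zero. After multiplication by the total coefficient weight, this variable is bounded by $2^m$, and its mean is within $\varepsilon/3$ of $\hat f$. Averaging $O(4^m/\varepsilon^2)$ samples proves the theorem. ∎

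## Appendix D: Proof of Theorem 6 (hardness)

### 1. The cyclic clock

Let $V=V_{m-1}\cdots V_0$, with $m\ge3$, be a circuit of rational gates on at most three qubits each. Add $m$ clock qubits, indexed modulo $m$, and define

$$
\Omega:=\sum_t|1\rangle\langle0|_{t+1}\otimes|0\rangle\langle1|_t\otimes V_t,\qquad H:=\tfrac12(\Omega+\Omega^\dagger).
$$

The Hamiltonian $H$ is 5-local. Its Pauli coefficients are rational, and their absolute values sum to at most $32m$.

All operators below preserve the subspace in which exactly one clock qubit is excited, and norms refer to that subspace. There $\Omega$ is unitary, so $\|H\|\le1$. The input state $\psi$ has the clock at position zero and the remaining qubits in a basis state $|z\rangle$. At clock position zero, $\Omega^m$ acts as $V$.

### 2. BQP-hardness at $T=1$

The CNOT gate and the real rotation by $\arccos(3/5)$ are universal for BQP [21]. Given a circuit $U$ over these gates, let $V=-U^\dagger\sigma_ZU$, where $\sigma_Z$ acts on the output qubit. Pad $V$ with identities so that $m\equiv1\pmod4$. Then $V^2=I$, and $\langle z|V|z\rangle$ is at least $1/3$ for a YES instance and at most $-1/3$ for a NO instance.

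On the component of $\psi$ with $V=\pm1$, the spectral measure of $\Omega$ is uniform on the $m$th roots of $\pm1$. Since $m$ is odd, these two sets of roots are negatives of each other. Thus, for every odd function $g$,

$$
\langle\psi|g(H)|\psi\rangle=\langle z|V|z\rangle\,\frac1m\sum_{i=0}^{m-1}g\Big(\cos\frac{2\pi i}m\Big). \tag{D1}
$$

Exactly $(m+1)/2$ of the cosines are positive, and all have magnitude at least $\sin(\pi/2m)\ge1/m$.

Consider the chain $x_{\ell+1}=\tanh x_\ell$ with $x_0=x/(32m)$, and set $g(x)=x_L$. Then $g(H)$ is the output of a normalized network at $T=1$. For $0<|y|\le1$,

$$
\tfrac23\le\coth^2y-y^{-2}\le\tfrac23+O(y^2).
$$

The lower bound gives $x_\ell^2\le(1+2\ell/3)^{-1}$. Summing both bounds over $\ell$ then gives, for $1/m\le|x|\le1$,

$$
g(x)^{-2}=\tfrac23L+O(m^4+\log L).
$$

Let $L$ be a sufficiently large constant multiple of $m^5$. Then $\sqrt{2L/3}\,g(x)$ is within $1/(2m)$ of $\operatorname{sgn}x$ on this range, so the sum in (D1) is at least $1/(2\sqrt L)$. The thresholds $\pm1/(6mL)$ separate the two cases.

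### 3. PSPACE-hardness from an amplifier

Let $\mathrm{Ch}_s$ denote the Chebyshev polynomial of degree $s$. In particular, $\mathrm{Ch}_3(x)=4x^3-3x$.

Fix an instance of a PSPACE language. Bennett's simulation [22] gives a sequence of at most $2^{\rm poly}$ reversible steps on polynomially many bits. The sequence runs the computation, flips a flag if it rejects, and undoes the computation. The $t$th step and its inverse are computable in polynomial time from $t$.

Pad the number of steps to a power of three. Let $V$ be a reversible circuit that applies the step named by a counter and then increments the counter cyclically. Pad its gate count $m$ to a power of three as well. For a polynomially bounded $p$, the vector $\Omega^{3^p}\psi$ then equals $\psi$ for a YES instance and is orthogonal to $\psi$ for a NO instance. Since $\mathrm{Ch}_s(H)=(\Omega^s+\Omega^{-s})/2$,

$$
\langle\psi|\mathrm{Ch}_{3^p}(H)|\psi\rangle=\begin{cases}1&\text{YES},\\0&\text{NO}.\end{cases} \tag{D2}
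$$

A *gadget* is a subnetwork of constant size. It reads a node carrying an observable $Y$, and it may use Pauli inputs on a constant number of fresh ancilla qubits. These ancillas are in $|0\rangle$ in the input state.

**Lemma 2.** *Let $\delta\in(0,1]$, and let $Q$ be Hermitian with $\|Q\|=1$ and $Q|0\rangle=|0\rangle$. Suppose that, for constants $C,c_0>0$, a class of networks contains the following:*

1. *For each $g\in[1,1+\delta]$, a gadget that maps every $Y$ of sufficiently small constant norm to $gY\otimes Q$, with error at most $C\|Y\|^2$.*
2. *For each small $\epsilon$, a gadget that maps $\epsilon X$, where $\|X\|\le2$, to $c_0\epsilon^3\mathrm{Ch}_3(X)\otimes I$, with error $O(\epsilon^4)$.*
3. *For each $\epsilon$ below a small constant times $1/m$, a node carrying $\epsilon H+O(\epsilon^2)$.*

*Then, for some $\eta=\Theta(\delta)$, a network of depth $O\big(p\,\delta^{-1}(p+\log(m/\delta))\big)$ has expectation within $\eta/4$ of $\eta$ times (D2).*

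*Proof.* We first amplify an observable $Y_0$ by a factor $\Gamma\ge1$, assuming that $\Gamma\|Y_0\|$ is below a small constant times $\delta$. Use $r=O(1+\delta^{-1}\log\Gamma)$ gadgets of the first kind, all but the first with gain $1+\delta$. Let $\Gamma_i$ be the product of the first $i$ gains, so that $\sum_{i<r}\Gamma_i\le2\Gamma/\delta$.

Let $Y_i$ be the $i$th output, and put $\nu_i=\|Y_i/\Gamma_i-Y_0\otimes Q^{\otimes i}\|$. As long as $\nu_i\le\|Y_0\|$, we have $\nu_{i+1}\le\nu_i+4C\Gamma_i\|Y_0\|^2$. The smallness assumption keeps this condition true by induction. Hence

$$
\|Y_r-\Gamma Y_0\otimes Q^{\otimes r}\|\le8C(\Gamma\|Y_0\|)^2/\delta. \tag{D3}
$$

A *round* applies the second gadget and then amplifies by $\Gamma=1/(c_0\epsilon^2)$. By (D3), it maps $\epsilon X$ to

$$
\epsilon\big(\mathrm{Ch}_3(X)\otimes Q^{\otimes r}+O(\epsilon/\delta)\big).
$$

Define ideal signals by $X_0=H$ and $X_{i+1}=\mathrm{Ch}_3(X_i)\otimes Q^{\otimes r}$. They are contractions, and $X_i$ acts as $\mathrm{Ch}_{3^i}(H)$ when the ancillas are in $|0\rangle$.

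On operators of norm at most two, $\mathrm{Ch}_3$ has Lipschitz constant at most $51$. The errors, measured in units of $\epsilon$, therefore obey $E_{i+1}\le51E_i+O(\epsilon/\delta)$. Taking $\epsilon$ to be a small constant times $\delta\,52^{-p}/m$ ensures that $E_i\le1/8$ for all $i\le p$.

Finally, amplify by $\eta/\epsilon$. By (D3), this adds an error of at most $32C\eta^2/\delta$. That is at most $\eta/8$ when $\eta$ is a small constant times $\delta$. ∎

### 4. PSPACE-hardness for $T<1$

Choose a rational $\delta\le\min\{1,1/T-1\}$. No ancillas are needed, so $Q=1$. The first gadget is $\tanh(gY)$, and the initial node is $\tanh(\epsilon H)$. The second gadget is

$$
\tanh\!\Big(\tfrac12\tanh(Y/2)-\big(\tfrac14+\tfrac{3\epsilon^2}{64}\big)\tanh Y\Big).
$$

At $Y=\epsilon X$, Taylor expansion shows that it equals $\epsilon^3\mathrm{Ch}_3(X)/64+O(\epsilon^5)$.

All weights are rational and have polynomial bit length. At every neuron they satisfy $\sum_u|w_{vu}|\le1/T$, so the network is normalized. Lemma 2 completes the proof of Theorem 6.

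The constants above do not depend on $\delta$. If $T=1-L^{-c}$ with $0<c<1$, take $\delta=\Theta(L^{-c})$. The required depth is a fixed polynomial in the instance size times $L^c\log L$, which is at most $L$ for a polynomially large $L$. Padding with unused neurons proves the claim in Remark 2. ∎

## Appendix E: Proof of Theorem 7 (rectified linear units)

We verify the hypotheses of Lemma 2 with $\delta=1$. We may assume that $\omega\le1$ is rational.

All five activations satisfy $\varphi(x)-\varphi(-x)=x$. A linear unit $Z$ can therefore be represented by the pair $\varphi(\pm Z)$, at the price of doubling the weight needed to read it. Set $h=\omega/4$. We may then use linear units and $\varphi$-units freely, provided that the absolute coefficients entering each unit sum to at most $2h$. This already provides the node $\epsilon H$.

Let $\Phi(x):=\varphi(x)+\varphi(-x)$. For ReLU, $\Phi(x)=|x|$. For the smoothings, $\Phi$ is real analytic. As $\tau\to0$, it converges to $|x|$ with all derivatives, uniformly on compact sets that avoid zero.

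Let $B$ be an invertible Hermitian operator on ancillas whose absolute Pauli coefficients sum to at most $h$. Then the following gadget is admissible:

$$
\mathcal G_B(Y):=\frac h2\big(\Phi(B+hY)-\Phi(B-hY)\big)=h^2\,\mathrm d\Phi_B[Y]+O(\|Y\|^2).
$$

The remainder is independent of the dimension, by the Cauchy integral formula near the spectrum of $B$. If $U$ is a Hermitian unitary on fresh ancillas and $\lambda>0$ is small, then evenness of $\Phi$ gives

$$
\mathcal G_{\lambda U}(Y\otimes I)=u(Y)\otimes U,\qquad u(y):=\frac h2\big(\Phi(\lambda+hy)-\Phi(\lambda-hy)\big). \tag{E1}
$$

For ReLU, $u(y)=h^2y$ near zero.

**The amplifier.** We use the standard Hilbert-matrix example behind [8]. Let $d$ be a power of two, let $D=\operatorname{diag}(R,R^2,\dots,R^d)$, and let $B=D\oplus(-D)$. Let $X$ be the Hermitian matrix with zero diagonal blocks whose upper off-diagonal block has entries $1/(\pi(i-j))$ for $i\ne j$, and zero for $i=j$. Hilbert's inequality gives $\|X\|\le1$.

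The derivative of $|\cdot|$ at $B$ multiplies these entries by $(R^i-R^j)/(R^i+R^j)$. As $R\to\infty$, they tend to $1/(\pi|i-j|)$, and the matrix with these entries has norm at least $\pi^{-1}\ln d$. The contraction $X$ is a convex combination of Hermitian unitaries that are functions of $X$. For sufficiently large constant integers $d$ and $R$, one of these unitaries $U$ therefore satisfies

$$
\big\|\mathrm d|\cdot|_B[U]\big\|\ge3h^{-5}.
$$

Let $k\ge5$ bound the number of qubits on which $B$ acts, and set $\lambda=2^{-k}h$. The derivative above is unchanged by positive rescaling of $B$, so we rescale to $\|B\|\le\lambda$. Then $B$ and $\lambda U$ satisfy the bound on Pauli coefficients in every basis.

Composing (E1) with $\mathcal G_B$ maps $Y$ to

$$
Y\otimes Q'+O(\|Y\|^2),\qquad Q':=h^2u'(0)\,\mathrm d\Phi_B[U].
$$

For ReLU, $\|Q'\|\ge3/h$. Hence $\|Q'\|\ge2/h$ for all sufficiently small $\tau$. Change the sign of $U$ if necessary, and conjugate $B$ and $U$ by a common unitary, so that $Q:=Q'/\|Q'\|$ fixes $|0\rangle$. A final linear unit with coefficient $g/\|Q'\|\le h$ gives any gain $g\in[1,2]$.

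**The cubic gadget.** Apply (E1) with $U=\sigma_Z$ on a fresh qubit, followed by $\mathcal G_B$ with $B=\lambda(\sigma_X+\sigma_Z)$. Since $\sigma_X$ and $\sigma_Z$ anticommute, the output is $v(Y)\otimes I$, where

$$
v(y)=\frac h2\Big[\Phi\Big(\sqrt{\lambda^2+(\lambda+hu(y))^2}\Big)-\Phi\Big(\sqrt{\lambda^2+(\lambda-hu(y))^2}\Big)\Big].
$$

This function is odd and analytic near zero, so $v(y)=v_1y+v_3y^3+O(y^5)$. For ReLU, $v_3\ne0$, because the third derivative of $\sqrt{\lambda^2+t^2}$ does not vanish at $t=\lambda$. The same then holds for small $\tau$. For a small constant $c_0>0$, the linear unit

$$
c_0\Big[\frac4{v_3}\big(v(Y)-v_1Y\big)-3\epsilon^2Y\Big]
$$

is admissible and is the second gadget of Lemma 2.

**Rounding.** The irrational constants in the gadgets do not depend on the instance, and each can be computed to $\ell$ bits in time polynomial in $\ell$. Each activation is Lipschitz in Hilbert–Schmidt norm, and the depth and number of qubits are polynomial. Rounding the weights toward zero to polynomially many bits therefore preserves the weight bound and changes the output negligibly. Lemma 2 now gives PSPACE-hardness with a constant gap. ∎
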